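# Hard-margin SVM-Boosting based on Markov resampling: Worst-case error on separable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVM-Boosting based on Markov resampling (SVM-BM) combines $T$ support vector machines. Each is trained on $N$ examples chosen by a Metropolis rule that favours small loss under the preceding classifier. We study this rule, without the two heuristic switches of its implementation, for homogeneous linear SVMs in the hard-margin regime. The data are noise-free, have margin $\gamma$, and may have any dimension. For small $\gamma$, $N\ge e^{C/\sqrt\gamma}$ and $e^{C/\sqrt\gamma}\le T\le e^{c/\gamma}$, we prove that the worst-case misclassification rate is $\exp(\Theta(\gamma^{-1/2}))/N$, up to a factor $\ln N$. A single SVM on $N$ independent examples has rate $O(\gamma^{-2}/N)$. The lower bound comes from a distribution on which resampling runs a counter and forgets the data one point at a time. The upper bound comes from a geometric inequality for slowly changing sequences of linear classifiers.

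**Keywords:** Boosting; Markov resampling; Support vector machine; Margin; Lower bound

## 1. Introduction

Boosting trains base classifiers in sequence, and earlier classifiers determine which examples later ones see. AdaBoost (Freund & Schapire, 1997) emphasizes examples with large loss. Markov sampling (Xu et al., 2015) and its iterated form (Zou et al., 2018) instead accept examples with small loss more readily. Jiang, Zou, Xu, Xu and Tang (2020) built SVM-BM on this rule and stated a learning rate $O(\ln T/T)$ in the number of rounds.

For independent examples with margin $\gamma$, the SVM is well understood. Grønlund, Kamma and Larsen (2020) proved the rate $O(\gamma^{-2}\ln N/N)$ for every large-margin separator, and a lower bound of order $\gamma^{-2}/N$ for every learner. Hanneke and Kontorovich (2026) proved that the hard-margin SVM attains $O(\gamma^{-2}/N)$ with high probability.

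Less is known when a classifier influences its next training set. Shen and Sanghavi (2019) gave recovery guarantees for iterated small-loss selection in generalized linear models, and Perdomo et al. (2020) gave conditions under which retraining converges. Negative results for boosting and retraining have used noisy labels (Long & Servedio, 2010), model-generated labels (Amin et al., 2026), or adversarially inserted examples (Larsen, Pabbaraju & Shetty, 2026).

In this article all labels are correct, there is no adversary, and every round draws fresh candidates. We ask how good a guarantee SVM-BM can have in this setting. For the Metropolis rule and the hard-margin regime of Section 2, the contributions are as follows.

- We construct a high-dimensional distribution on which the initial SVM has error at most $1/N$, while the boosted classifier has error at least $e^{c/\sqrt\gamma}/N$. This holds for $N\ge e^{C/\sqrt\gamma}$ and $e^{C/\sqrt\gamma}\le T\le e^{c/\gamma}$. We know of no earlier lower bound for Markov resampling that is superpolynomial in $1/\gamma$.
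- We prove an upper bound showing that the order $\gamma^{-1/2}$ of the exponent is optimal in this range. Its main step extends the logarithmic margin bound of Forster, Schmitt, Simon and Suttorp (2003), up to a constant, from nested to non-monotone sequences of classifiers.

Section 2 fixes the setting, and Section 3 states the main results. Section 4 constructs the distribution. Section 5 discusses parameters and variants, and Section 6 concludes. Appendix A contains the lemmas, Appendix B proves the propositions, and Appendix C proves the theorems.

## 2. Preliminaries

### 2.1. Notations and definitions

Let $\rho$ be a distribution of $(x,y)$, where $x$ lies in the unit ball of $\mathbb R^d$ and $y=\pm1$. We identify an example with $z=yx$. We say that $\rho$ has *margin* $\gamma$ if some $w^*$ with $\|w^*\|\le1/\gamma$ satisfies $\langle w^*,z\rangle\ge1$ almost surely. The Bayes risk is then zero.

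Write $\ell(w,z)=(1-\langle w,z\rangle)_+$ for the hinge loss and $L(w)$ for the misclassification rate of $\operatorname{sign}\langle w,\cdot\rangle$. The letters $c,C$ denote positive absolute constants.

On a sample $D$ of size $N$, the SVM is
$$w(D)=\arg\min_w\Big\{\frac1N\sum_{z\in D}\ell(w,z)+\lambda\|w\|^2\Big\}.$$
Throughout we assume the *hard-margin regime*
$$0<\lambda\le\gamma^2/(2N).\tag{1}$$
Then $w(D)$ is the shortest vector with zero loss on $D$, and $\|w(D)\|\le1/\gamma$. Indeed, that vector is $\sum\beta_iz_i$, with $\beta_i\ge0$ supported on the tight constraints and $\sum\beta_i\le\gamma^{-2}$. Hence $2\lambda N\beta_i\le1$, which is the subgradient condition for the objective.

The choice $\lambda=(NT)^{-\beta}$ in Theorem 3 of Jiang et al. (2020) satisfies (1) once $T$ is large.

### 2.2. Markov resampling

By SVM-BM we mean the following procedure.

1. Draw $D_0\sim\rho^N$, put $w_0=w(D_0)$, and draw a current point $z\sim\rho$.
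2. In round $t\ge1$, draw independent candidates $z_*\sim\rho$ and accept each with probability
$$\min\{1,\ e^{-\ell(w_{t-1},z_*)}/e^{-\ell(w_{t-1},z)}\}.\tag{2}$$
An accepted candidate is stored in $D_t$ and becomes the current point. Stop after $N$ acceptances.
3. Put $w_t=w(D_t)$ and $\alpha_t=\frac12\ln\frac{1-L(w_t)}{L(w_t)}$. Repeat the round if $\alpha_t<0$.
4. Output $f_T=\sum_{t=1}^T\alpha_tw_t$. If some weights are infinite, output the sum of the corresponding $w_t$.

This is Algorithm 1 of Jiang et al. (2020), with $\rho$ as the source of candidates and with two heuristic switches omitted. Section 5 treats the switches and finite training sets.

## 3. Lower bound and learning rate

We first state a deterministic inequality.

**Proposition 1.** *Let $\rho$ be a probability measure on the unit ball of $\mathbb R^d$. Let $r\ge1$, $a\in\mathbb R$, $\varphi>0$ and $\|w_0\|,\dots,\|w_T\|\le r$. Put*
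$$U_t=\{z:\langle w_t,z\rangle\le a\},\qquad Y_t=\{z:\langle w_t,z\rangle\le a-1\}.$$
*If $\rho(U_t\setminus Y_{t-1})\le\varphi$ for $1\le t\le T$, then $\rho(U_T\setminus U_0)\le e^{Cr}\varphi$.*

The bound depends on neither $T$ nor $d$. Our main results are the following.

**Theorem 1.** *There are absolute constants $c,C,\gamma_0>0$ such that every $\gamma\le\gamma_0$ admits a number $K\in[e^{c/\sqrt\gamma},e^{C/\sqrt\gamma}]$ with the following property. For every $N\ge CK$ there is a finitely supported $\rho$ with margin $\gamma$, in dimension at most $e^{C/\sqrt\gamma}$, on which SVM-BM under (1) satisfies, with probability at least $0.9$,*
$$L(w_0)\le\frac1N\qquad\text{and}\qquad L(f_T)\ge\frac KN\quad\text{for all } e^{C/\sqrt\gamma}\le T\le e^{c/\gamma}.$$

For $N=\lceil CK\rceil$, boosting therefore turns an almost perfect classifier into one whose error exceeds an absolute constant.

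**Theorem 2.** *Let $\rho$ have margin $\gamma$, and let $N\ge2$, $T\ge1$ and $0<\delta<1$. Under (1), with probability at least $1-\delta$, SVM-BM satisfies*
$$L(f_T)\le C\min\{T,\ e^{C/\sqrt\gamma}\}\ \frac{\gamma^{-2}\ln N+\ln(T/\delta)}{\gamma N}.$$

Taking $\delta=1/N$ and adjusting the constants gives the worst-case rate.

**Corollary 1.** *Assume (1), $\gamma\le\gamma_0$, $N\ge e^{C/\sqrt\gamma}$ and $e^{C/\sqrt\gamma}\le T\le e^{c/\gamma}$. Then, over all dimensions and all $\rho$ with margin $\gamma$,*
$$\frac{e^{c/\sqrt\gamma}}N\le\sup_\rho\mathbb E\,L(f_T)\le\frac{e^{C/\sqrt\gamma}\ln N}N.$$

**Remark 1.** Theorem 3 of Jiang et al. (2020) states a bound $\Theta\ln T/T$ for $\lambda=(NT)^{-\beta}$. Fix $\beta$ and take $N=\lceil CK\rceil$ and $T=\lfloor e^{c/\gamma}\rfloor$. Then (1) holds for small $\gamma$, so any such bound for SVM-BM needs $\Theta\ge e^{\Omega(1/\gamma)}$. This is superpolynomial in $1/\gamma$, $N$ and the dimension together.

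Slow mixing within a round is not the cause. In our example the chain moves from every state to one fixed point with probability above $0.9$. The cause is that its stationary law is not $\rho$ and depends on the preceding classifier.

**Remark 2.** Take $n$ points in the unit ball and classifiers of norm at most $r$ whose scores on these points have absolute value at least $1$. Suppose the labels pass from all positive to all negative, changing one at a time. Proposition 1 gives $r\ge c\ln n$. When each label changes exactly once, this is the half-interval bound of Forster et al. (2003), who also found the optimal constant. Here each label may change arbitrarily often.

## 4. Construction

The distribution consists of one heavy point and many rare ones. A rare point is occasionally absent from a sample by chance. If the next classifier gives it a large loss, rule (2) keeps it out.

We arrange the rare points in generations. A forgotten generation is reused, six points at a time, as a counter that causes a larger generation to be forgotten. Using interacting gadgets to drive a simple iteration is in the spirit of Vattani's (2011) lower bound for $k$-means.

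### 4.1. Parameters and counters

Fix a large absolute integer $n_1$, then a sufficiently small absolute $\varepsilon>0$, and put $\theta=\varepsilon^3$. In the analysis of the construction, constants in $O(\cdot)$ may depend on $n_1$ but not on $\varepsilon$, and $o(1)$ refers to $m\to\infty$. Define
$$n_{i+1}=\lfloor n_i^{3/2}\rfloor,\qquad Q=n_{m+1}^3,\qquad b=\theta^{-1}\ln Q,\qquad K=12\,n_{m+1}b.$$
With $C_0$ from Lemma 4, define for $1\le i\le m$
$$A_i=5C_0\varepsilon^{-2}b\ln n_i,\qquad h_m=50A_m,\qquad h_{i-1}=h_i+A_i,\qquad H=8h_0,$$
$$B=(0.4-40\theta)b,\qquad \eta_i=B/(2A_i).$$
The $A_i$ grow geometrically, so $H\asymp b^2$ for our fixed $\varepsilon$. Also $b=O(\varepsilon^2A_i)$.

For $1\le i\le m$ and $0\le l<n_i^2$, define the symbols
$$\xi_l=\begin{cases}(\lfloor l/n_i\rfloor,\ l\bmod12),&l\text{ even (coarse)},\\ l\bmod 12n_i,&l\text{ odd (fine)}.\end{cases}$$
The $12n_i$ distinct symbols are the *cells* of generation $G_i$. Generations are disjoint. Let $G_0=\emptyset$, and let $G_{m+1}$ be a further set of $12n_{m+1}$ cells.

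The *windows* of $G_i$ are $W_k=\{\xi_k,\dots,\xi_{k+5}\}$ for $0\le k\le n_i^2-6$. If $S$ lies in a window and $|S|\ge5$, its *position* $\operatorname{pos}(S)$ is the largest $k$ with $S\subset W_k$. A *trigger* of generation $i$ is a five-element subset $X$ of a window. Its *target* $\xi(X)$ is the cell in $W_{\operatorname{pos}(X)}\setminus X$.

Put $\Delta_i=\lfloor\sqrt{n_i}/20\rfloor$. Give the cells $\zeta\in G_{i+1}$ distinct multiples $k_\zeta$ of $\Delta_i$ in $[\Delta_i,n_i^2-2\Delta_i]$. There are at least $20n_i^{3/2}-3\ge12n_{i+1}$ such multiples. If $i<m$, reset $k_\zeta=\infty$ on the first window of $G_{i+1}$.

At position $k$, call $\zeta$ *future* if $k\le k_\zeta-6$, *past* if $k>k_\zeta+\Delta_i-6$, and *pending* otherwise. At most one cell is pending.

Lemma 4 gives vectors $p_\xi$ ($\xi\in G_i$) and $p'_\zeta$ ($\zeta\in G_{i+1}$) in the unit ball of a space $E_i$. Their inner products compare the position with $k_\zeta$. Put $p'=0$ on $G_1$ and $p=0$ on $G_{m+1}$.

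Take the spaces $E_i$ mutually orthogonal, and take further orthonormal vectors $e_0,e_\xi,o_i$ orthogonal to them. For cells and triggers of generation $i$, set
$$v_\xi=e_\xi+\varepsilon(o_i+p_\xi-p'_\xi),\qquad v_X=e_{\xi(X)}+2\varepsilon^2\sum_{\xi\in X}e_\xi-\varepsilon o_i.$$

### 4.2. The distribution

Write $w=(a,h,h',u)$, with $a,h,h'$ real and $u$ in the space just defined. We specify examples as constraints $\langle(h,h',u),v\rangle\ge s$ with $1\le s\le2H$. Such a constraint stands for the example $z=((1-s)/(2H),v)$ with label $+1$.

| Example | Constraint | $N\times$ mass |
|---|---|---|
| cell $\xi\in G_1$ | $h+\langle u,v_\xi\rangle\ge h_0\pm4b$, with minus exactly on $W_0$ | $b$ |
| cell $\xi\in G_i$, $2\le i\le m$ | $h+\langle u,v_\xi\rangle\ge h_{i-1}$ | $b$ |
| cell $\xi\in G_{m+1}$ | $h+h'+\langle u,v_\xi\rangle\ge h_m+H$ | $b$ |
| trigger $X$ of generation $i$ | $\eta_i(3h+\langle u,v_X\rangle)\ge\eta_i(3h_i+(2+5\varepsilon^2)A_i)$ | $e^{-0.6b}$ |
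| marker $\mu_i$, $0\le i<m$ | $h\ge h_i$ | $(1+6\theta)b$ |
| marker $\mu_m$ | $h\ge h_m$ | $2b$ |
| marker $\mu'$ | $h'\ge H$ | $(1+11\theta)b$ |
| dummy | $\langle u,e_0\rangle\ge H$ | $e^{-b}$ |

For large $m$ there are at most $Q$ such examples, their total mass is at most $3K/N$, and $3K\le Q$. We assume $N\ge12K/\theta$. The remaining mass, at least $1-\theta/4$, goes to $z_0=(1/(2H),0)$ with label $-1$. The dummy only keeps the weights $\alpha_t$ finite.

If a sample contains $z_0$, its SVM has $a=2H$, because increasing $a$ helps no other example. Thus $(h,h',u)$ is the shortest vector satisfying the sampled constraints, and the loss of any example is the amount by which its constraint is violated.

All examples have norm at most $3$. The vector $(2H,2h_0,H,He_0)$ has zero loss everywhere and norm at most $3H$. Dividing examples by $3$ and multiplying classifiers by $3$ preserves all scores, and gives a distribution in the unit ball with margin $1/(9H)$. We compute in the unscaled coordinates.

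### 4.3. Behaviour of SVM-BM

A sample is *regular of phase $0$* if it contains $z_0,\mu_0,\mu'$ and not the dummy.

For $1\le i\le m$, a sample is *regular of phase $i$ and position $k$* if it contains $z_0,\mu_i,\mu'$, if its set $S$ of cells from $G_i$ has position $k$, and if all its other points are among the following:

- at most six cells of $G_{i-1}$;
- cells of $G_{i+1}$ that are not past;
- at most one trigger $X$ of generation $i$, with $X=S$ or $\xi(X)\in S$;
- *later points*, meaning markers $\mu_l$ and triggers of generation $l$ with $l>i$, and cells of $G_l$ with $l\ge i+2$.

A trigger is *suppressed* if its loss is at least $B+\varepsilon^2b/6$. Any other example is suppressed if its loss is at least $3b$.

**Proposition 2.** *For the SVM of a regular sample of phase $0$, the dummy and the absent cells of $G_1\setminus W_0$ are suppressed, and all other points have zero loss. For the SVM of a regular sample of phase $i\ge1$ and position $k$:*

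*(a) Later points and future cells have zero loss. So does the target of a sampled trigger of generation $i$.*

*(b) The following are suppressed: the dummy; the markers $\mu_l$ with $l<i$; the absent cells of $G_1,\dots,G_i$ other than that target; and the absent $\zeta\in G_{i+1}$ with $k_\zeta\le k$.*

*(c) Suppose no trigger of generation $i$ is sampled. Then all triggers of earlier generations are suppressed. A trigger $X$ of generation $i$ with $\xi(X)\notin S$ has loss at most $B+\theta b$ if $X=S$, and is suppressed otherwise.*

Call a sample *trapped* if it contains $z_0$ but not $\mu'$, the dummy, or any cell of $G_{m+1}$. Put $T_0=\lceil e^bQ^{14}\rceil$.

**Proposition 3.** *The SVM of a trapped sample has loss at least $H/2$ on every cell of $G_{m+1}$. With probability at least $0.99-o(1)$, the following all hold:*

*(a) $w_0$ misclassifies only the dummy.*

*(b) Every $D_t$ with $t\le e^{H/4}$ contains $z_0$ and not the dummy.*

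*(c) $D_t$ is trapped for $T_0\le t\le e^{H/4}$.*

## 5. Discussions and explanations

### 5.1. Choices of $n_2$ and $q$

Algorithm 1 of Jiang et al. (2020) has two further switches. The first, governed by $n_2$ and $q$, raises the acceptance probability after more than $n_2\ge1$ consecutive rejections. The second modifies (2) when it equals $1$ and the two labels agree.

In our example $z_0$ is the only negative point, and it is always accepted while it has zero loss. Neither switch has any effect unless two consecutive draws differ from $z_0$. The expected number of such pairs in $T$ rounds is at most $(2NT+1)(3K/N)^2$. Hence, for each $T$ in the stated range and $N\ge\max\{CK,10^4K^2T\}$, the conclusion of Theorem 1 holds with both switches included, with probability at least $0.8$.

The proof of Theorem 2 uses only that a candidate is accepted with probability at least $e^{-\ell(w_{t-1},z_*)}$. It therefore covers the first switch. We claim no upper bound with the second.

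### 5.2. Choices of $T$ and the training set

By Theorem 2, polynomially many rounds cost only a polynomial factor, apart from $\ln N$. Polynomial growth in $T$ does occur. For large $T\le e^{C/\sqrt\gamma}$, apply Theorem 1 with the larger margin $\gamma'$ defined by $e^{C/\sqrt{\gamma'}}=T$. This gives error at least $T^{c/C}/N$ for $N\ge CT$.

If candidates come from a finite training set, Theorem 2 bounds the error on that set. Theorem 1 also holds when the training set is a sufficiently large independent sample from our $\rho$. For fixed $N$ and $T$ there are finitely many sequences of samples, their probabilities and weights are continuous in the masses, and the scores in the proof are strictly negative.

### 5.3. Explanation of the exponent

The following heuristic is not used in the proofs. A set of mass $K/N$ stays out of the samples only if its loss is of order $\ln K$. Only a small mass can be forgotten in one round, so the classifiers must sweep across the set gradually. By Proposition 1, such a sweep multiplies the required norm by another factor $\ln K$. Thus $1/\gamma\asymp\ln^2K$.

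## 6. Conclusions

In the hard-margin regime and the ranges of Corollary 1, Markov resampling replaces the factor $\gamma^{-2}$ in the worst-case SVM rate by $\exp(\Theta(\gamma^{-1/2}))$, up to $\ln N$. So even on noise-free data, no bound that is polynomial in $1/\gamma$ and decays polynomially in $N$ holds uniformly in $T$.

Our lower bound does not cover fixed dimension, regularization stronger than (1), or $T>e^{c/\gamma}$. We leave these cases open.

## Appendix A

The first lemma is the case of zero empirical margin error in Theorem 2 of Grønlund et al. (2020), after rescaling.

**Lemma 1** (Grønlund et al., 2020)**.** *Let $\omega_1,\dots,\omega_N$, $N\ge2$, be independent copies of a Euclidean random vector $\omega$ with $\|\omega\|\le2$, and let $\gamma\le1$. With probability at least $1-\delta$, every $v$ with $\|v\|\le2/\gamma$ and $\min_i\langle v,\omega_i\rangle\ge1/2$ satisfies*
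$$\mathrm P\{\langle v,\omega\rangle\le0\}\le C(\gamma^{-2}\ln N+\ln(1/\delta))/N.$$

**Lemma 2.** *Consider one round for a finitely supported $\rho$, and write $\ell(z)=\ell(w_{t-1},z)$. Suppose that $\rho(z_0)\ge1-\theta/4$, and that $z_0$ and the starting point have zero loss.*

*(a) Given the earlier stored points, the next one equals $z$ with probability between $\rho(z)e^{-\ell(z)}$ and $\rho(z)/(1-\theta/4)$.*

*(b) $\mathrm P\{z\in D_t\}\le2N\rho(z)e^{-\ell(z)}$.*

*(c) A set $Z\not\ni z_0$ of zero-loss points is disjoint from $D_t$ with probability between $e^{-(1+\theta)N\rho(Z)}$ and $e^{-N\rho(Z)}$.*

*(d) Exchanging two zero-loss points of equal mass preserves the law of $D_t$.*

**Proof.** The next stored point has law proportional to $\rho$ times the acceptance probability. The normalizer lies in $[1-\theta/4,1]$, which gives (a). Part (c) follows from (a), $\rho(Z)\le\theta/4$, and $e^{-x/(1-x)}\le1-x\le e^{-x}$. Part (d) holds because transitions depend only on masses and losses.

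For (b), fix a place in the sample and decompose the path at the last earlier zero-loss point. From there to $z$, the acceptance probabilities have product at most $e^{-\ell(z)}$, by telescoping. Summing over the number $j$ of intermediate points bounds the probability for this place by
$$\rho(z)e^{-\ell(z)}\sum_{j\ge0}(\theta/4)^j(1-\theta/4)^{-j-1}\le2\rho(z)e^{-\ell(z)}.\qquad\blacksquare$$

The next lemma controls covariance by a Gaussian weight, a device familiar from localization arguments such as Eldan (2013). In the setting of Proposition 1, define for $V\in\mathbb R^d$
$$q_V(y)=r\|y\|^2+r^2\langle V,y\rangle^2,\qquad\Psi_V(A)=\max_{\bar z\in\mathbb R^d}\int_Ae^{-q_V(z-\bar z)}\,d\rho(z).$$
The set function $\Psi_V$ is monotone and subadditive. Moreover $\Psi_V\le\rho$ and $\Psi_0\ge e^{-r}\rho$.

**Lemma 3.** *Let $\rho(A)>0$, let $\bar z$ attain the maximum, and let $\nu=\nu_{V,A}$ be the probability measure on $A$ proportional to $e^{-q_V(z-\bar z)}\rho$. Put $\kappa=e^{36}$.*

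*(a) $\nu(A')\Psi_V(A)\le\Psi_V(A')$ for every measurable $A'$.*

*(b) The $L^2(\nu)$ norm of $\langle y,z-\bar z\rangle$ is at most $\|y\|/\sqrt r$ for every $y$, and at most $1/r$ for $y=V$.*

*(c) If $\|V-V'\|\le5/\sqrt r$, then $\Psi_{V'}(A)\ge\Psi_V(A)/\kappa$.*

**Proof.** Part (a) follows from the definition. Let $\Sigma=rI+r^2VV^\top$. The Hessian of the integral at its maximum is negative semidefinite, which gives
$$\mathbb E_\nu(z-\bar z)(z-\bar z)^\top\preceq\tfrac12\Sigma^{-1}.$$
Since $\Sigma^{-1}\preceq I/r$ and $V^\top\Sigma^{-1}V\le r^{-2}$, part (b) follows.

By (b), $\langle V',z-\bar z\rangle$ has $L^2(\nu)$ norm at most $6/r$. Jensen's inequality now gives
$$\Psi_{V'}(A)\ge\Psi_V(A)\,\mathbb E_\nu e^{-r^2\langle V',z-\bar z\rangle^2}\ge e^{-36}\Psi_V(A).\qquad\blacksquare$$

**Lemma 4.** *Fix $1\le i\le m$ and write $n=n_i$.*

*(a) The window $W_k$ has six cells and position $k$. Deleting $\xi_k$ gives position $k+1$ if $k<n^2-6$. Every other deletion of one cell preserves the position.*

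*(b) There are an absolute constant $C_0\ge1$ and vectors $p_\xi,p'_\zeta$ of norm at most $1$, in dimension $O(n)$, for which $F(\xi,\zeta)=C_0\ln n\,\langle p_\xi,p'_\zeta\rangle$ satisfies $|F|\le10$ and the following. If $S'\subset W_k$, $|S'|\ge4$ and $\sigma_\xi\in[0.9,1.1]$, then*
$$\sum_{\xi\in S'}\sigma_\xi F(\xi,\zeta)\ \begin{cases}\ge0.9,&k_\zeta\le k,\\ \le-0.9,&k_\zeta\ge k+6.\end{cases}$$

**Proof.** (a) The map $l\mapsto\xi_l$ is injective on any twelve consecutive indices. Suppose $W_k$ and $W_{k'}$ share five cells. They share a coarse cell, so $|k-k'|\le n+4$. They also share a fine cell, whose two indices are congruent modulo $12n$ and hence equal. So $|k-k'|\le5$, and injectivity gives $|W_k\cap W_{k'}|=6-|k-k'|$. This proves (a).

(b) If $k_\zeta=\infty$, put $F=-1$. Otherwise put
$$F(\xi_l,\zeta)=10\operatorname{sgn}(\lfloor l/n\rfloor-\lfloor k_\zeta/n\rfloor)$$
on coarse cells, with $\operatorname{sgn}0=0$. On fine cells put $F(\xi_l,\zeta)=1$ if $(l-k_\zeta)\bmod12n<6n$, and $F=-1$ otherwise.

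The set $S'$ contains cells of both kinds. Let $k_\zeta\le k$. All coarse terms are nonnegative, so the sum is at least $0.9$ if all fine terms are positive. If a fine term is negative, then $k\ge k_\zeta+6n-5$. All coarse values are then $10$, and the sum is at least $9-3.3$. The case of finite $k_\zeta\ge k+6$ is symmetric, and the case $k_\zeta=\infty$ is immediate.

To factor $F$ we use the standard dyadic decomposition. List the coarse cells by first entry, followed by the fine cells by residue. Each $F(\cdot,\zeta)$ is a combination of at most five interval indicators with bounded coefficients. Each interval is a disjoint union of $O(\ln n)$ dyadic intervals, and each cell lies in $O(\ln n)$ dyadic intervals. With one coordinate per dyadic interval, $F$ is an inner product of vectors of norm $O(\sqrt{\ln n})$. Normalizing proves (b). $\blacksquare$

## Appendix B

**Proof of Proposition 1.** Put $k=\lceil37r\rceil$ and
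$$\Phi_j=e^{-r}\rho(U_T\setminus U_0)(10^4\kappa)^{-j}.$$
It suffices to derive a contradiction from $\Phi_k\ge12\kappa\varphi$.

For $0\le j\le k$ we construct nested time intervals $I_j=[s_j,t_j]$ and vectors $V_j$. They will satisfy $\|V_j-V_{j-1}\|\le5/\sqrt r$ and
$$\Psi_{V_j}(U_{t_j}\setminus U_{s_j})\ge\Phi_j/\kappa.\tag{3}$$
Let $\nu_j$ and $\bar z_j$ be the measure and centre of Lemma 3 for $V_j$ and the set in (3). Start with $I_0=[0,T]$ and $V_0=0$.

*Choice of $I_{j+1}$.* On $I_j$, the function $t\mapsto\nu_j(U_t)$ goes from $0$ to $1$. Each upward step is at most $\kappa\varphi/\Phi_j\le1/12$. Let $t''+1$ be the first time it exceeds $2/3$, and let $t'-1$ be the last earlier time it is below $1/3$.

The function lies in $[1/3,2/3]$ on $[t',t'']$, and $\nu_j(U_{t''}\setminus U_{t'})\ge1/6$. By Lemma 3(a), $\Psi_{V_j}(U_{t''}\setminus U_{t'})\ge\Phi_{j+1}$. Choose $I_{j+1}$ minimal among the intervals $[s,t]\subset[t',t'']$ with
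$$\Psi_{V_j}(U_t\setminus U_s)\ge\Phi_{j+1}.$$
For any $s<t$ in $I_{j+1}$ we have
$$U_t\setminus Y_s\subset(U_t\setminus U_{s+1})\cup(U_{s+1}\setminus Y_s).$$
By minimality, $\Psi_{V_j}(U_t\setminus Y_s)\le\Phi_{j+1}+\varphi\le2\Phi_{j+1}$. Apply Lemma 3(c) successively to pass from $V_j$ to $V_i$, and then use Lemma 3(a) and (3). For every interval $I_l$ constructed so far this gives
$$\nu_i(U_t\setminus Y_s)\le2\cdot10^{-4(l-i)}\qquad(i<l,\ \ s<t\text{ in }I_l).\tag{4}$$

*Choice of $V_{j+1}$.* For $i<l$ define
$$P_i^l=\bigcap_{i<l'\le l}U_{t_{l'}},\qquad R_i^l=\bigcap_{i<l'\le l}U_{s_{l'}}^c,\qquad V_l=\sum_{i<l}\big(\mathbb E_{\nu_i}[z\mid R_i^l]-\mathbb E_{\nu_i}[z\mid P_i^l]\big).$$
For $l=i+1$ both sets have $\nu_i$-measure at least $1/3$. Passing from $l$ to $l+1$ removes subsets of $U_{t_l}\setminus U_{t_{l+1}}$ and $U_{s_{l+1}}\setminus U_{s_l}$, respectively. By (4), each removal has measure at most $2\cdot10^{-4(l-i)}$. Hence both sets always have measure at least $1/4$.

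If $P'\subset P$ and $\nu(P')\ge1/4$, then
$$\Big\|\frac{\mathbf 1_{P'}}{\nu(P')}-\frac{\mathbf 1_P}{\nu(P)}\Big\|_{L^2(\nu)}^2=\frac1{\nu(P')}-\frac1{\nu(P)}\le16\,\nu(P\setminus P').$$
Consequently
$$V_{j+1}-V_j=\sum_{i\le j}\mathbb E_{\nu_i}[(z-\bar z_i)\chi_i],$$
where each $\chi_i$ has mean zero, $\|\chi_j\|_{L^2(\nu_j)}\le4$, and $\|\chi_i\|_{L^2(\nu_i)}\le12\cdot100^{-(j-i)}$ for $i<j$.

Lemma 3(b) gives $\|V_{j+1}-V_j\|\le5/\sqrt r$. Lemma 3(c) then gives (3) for $j+1$, which closes the induction.

*Growth of $V_j$.* Since $\|V_j-V_i\|\le5(j-i)/\sqrt r$, Lemma 3(b) bounds the $L^2(\nu_i)$ norm of $\langle V_j,z-\bar z_i\rangle$ by $(1+5(j-i))/r$. Therefore
$$|\langle V_j,V_{j+1}-V_j\rangle|\le\frac1r\Big(4+12\sum_{l\ge1}100^{-l}(1+5l)\Big)\le\frac5r,$$
and $\|V_{j+1}\|^2\le\|V_j\|^2+35/r$.

*Contradiction.* Obtain $V$ from $V_k$ by replacing each $P_i^k$ with $P_i^k\cap Y_{s_k}$. This removes a subset of $U_{t_k}\setminus Y_{s_k}$, so (4) and the preceding calculation apply once more. Thus $\|V\|^2\le35(k+1)/r$.

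Under $w_{s_k}$, the scores exceed $a$ on $R_i^k$ and are at most $a-1$ on $Y_{s_k}$. Hence $\langle w_{s_k},V\rangle\ge k$. It follows that $k^2\le35r(k+1)$, which is false for $k=\lceil37r\rceil$ and $r\ge1$. $\blacksquare$

**Proof of Proposition 2.** For a trigger $X$ of generation $i$ and for $\xi\in G_i$, $\zeta\in G_{i+1}$, the definitions give
$$\langle v_\xi,v_\zeta\rangle=-\frac{5b}{A_i}F(\xi,\zeta),\qquad\langle v_X,v_\xi\rangle=\mathbf 1_{\{\xi=\xi(X)\}}+\varepsilon^2(2\cdot\mathbf 1_{\{\xi\in X\}}-1).\tag{5}$$
A trigger is orthogonal to the cells of other generations. Distinct cells have inner product $O(\varepsilon^2)$, and are orthogonal if their generations differ by more than one. All these vectors have squared norm $1+O(\varepsilon^2)$.

Consider $O(1)$ constraints $\langle u,v_j\rangle\ge s_j$ whose Gram matrix is $I+O(\varepsilon^2)$ entrywise. Their shortest solution is $u=\sum\beta_jv_j$, where the optimality conditions read
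$$\beta_j\|v_j\|^2=\Big(s_j-\sum_{l\ne j}\beta_l\langle v_l,v_j\rangle\Big)_+.\tag{6}$$
This gives first $\max\beta_j\le2\max(s_j)_+$, and then $\beta_j=(s_j)_++O(\varepsilon^2\max_l(s_l)_+)$.

In phase $i$ we set $h=h_i$ and $h'=H$, and solve for $u$ using a small *core* of sampled constraints. We check the stated losses for this candidate, and then verify that it is the SVM solution.

*Phase $0$.* The core consists of the sampled cells of $G_1\setminus W_0$, each with $s_j=4b$. Every other cell has $\langle u,v_\xi\rangle=O(\varepsilon^2b)$. So absent cells of $G_1\setminus W_0$ have loss at least $3b$. The remaining cells require only $\langle u,v_\xi\rangle\ge s$ with $s\le-4b$, and are satisfied.

A trigger of generation $l$ is satisfied because $3(h_0-h_l)\ge3A_l$ and $\langle u,v_X\rangle\ge-O(\varepsilon^2b)$. All markers are satisfied, and the dummy has loss $H$.

*Phase $i\ge1$.* Let $S'$ be $S$ with the target of the sampled generation-$i$ trigger removed, if there is one. The core consists of $S'$, the sampled cells of $G_{i-1}$, that trigger (divided by $\eta_i$), and the pending cell if it is sampled.

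Up to errors $O(\varepsilon^2A_i)$, the multipliers are $A_i$ on $S'$, $A_{i-1}+A_i\le2A_i$ on $G_{i-1}$, and $2A_i$ on the trigger. By (5) and (6), the multiplier of the pending cell is $O(b)$.

The target has $\langle u,v_\xi\rangle=(2+O(\varepsilon^2))A_i$, so it is satisfied. Every other absent cell of $G_1,\dots,G_i$ has loss at least $(1-O(\varepsilon^2))A_i\ge3b$. Earlier markers have loss at least $A_i$, and the dummy has loss $H$.

For $\zeta\in G_{i+1}$ outside the core, the loss is the positive part of
$$-\langle u,v_\zeta\rangle=5b\sum_{\xi\in S'}\frac{\beta_\xi}{A_i}F(\xi,\zeta)+O(\varepsilon^2b).$$
By Lemma 4(b), this is at least $3b$ if $k_\zeta\le k$, and negative if $\zeta$ is future.

At $u=0$, later cells have slack at least $A_{i+1}$. A later trigger of generation $l$, divided by $\eta_l$, has slack at least $(1-5\varepsilon^2)A_l$. Our $u$ reduces these slacks by at most $O(\varepsilon^2b)$. Later markers are satisfied as well. This proves (a) and (b) for the candidate.

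Now suppose no generation-$i$ trigger is sampled. For $X$ of generation $i$ with $\xi(X)\notin S$, (5) gives
$$\langle u,v_X\rangle=\varepsilon^2A_i(|S\cap X|-|S\setminus X|)+O(\varepsilon^4A_i).$$
Its loss is therefore
$$B\big(1+\tfrac12\varepsilon^2|S\triangle X|+O(\varepsilon^4)\big).$$
This is at most $B+\theta b$ if $X=S$, and at least $B+\varepsilon^2b/6$ otherwise.

A trigger of generation $l<i$ has $\langle u,v_X\rangle\le2.2A_i$. Its loss is at least $\eta_l(2A_l+0.8A_i)\ge1.4B$. This proves (c).

*Optimality.* The candidate satisfies every sampled constraint. The core multipliers contribute at most $30A_m\le h_i$ to the coordinate $h$, and $O(b)\le H$ to $h'$. Assign the nonnegative remainders as multipliers to the tight constraints $\mu_i$ and $\mu'$. All Karush–Kuhn–Tucker conditions hold, so the candidate is the SVM solution. $\blacksquare$

**Proof of Proposition 3.** With probability $1-o(1)$, the sample $D_0$ contains $z_0$, all cells and all markers, but no trigger or dummy, and the first current point is not the dummy. Proposition 2 then gives (a). Every later round starts at a point of the preceding sample, so Lemma 2 applies as long as $z_0$ is sampled.

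A cell or marker is *missed* in round $t$ if it has zero loss under $w_{t-1}$ but is absent from $D_t$. Put $\tau=\lceil e^bQ^{-35}\rceil$. We follow the process until $\mu'$ is missed, round $T_0$ is completed, or one of the following failures occurs.

- **F1.** The point $z_0$ is absent, or a suppressed point is stored.
- **F2.** A trigger is stored, and a miss or a second trigger occurs in the same or an adjacent round.
- **F3.** Two misses occur at most $\tau$ rounds apart, possibly in the same round.
- **F4.** $|S|=5$ for $\tau$ consecutive rounds.
- **F5.** A cell is present for $e^bQ^2$ consecutive rounds, a marker $\mu_i$ with $i<m$ for $e^bQ^9$ consecutive rounds, or $\mu'$ through round $T_0$.
- **F6.** Some $\mu_i$ with $i<m$ is missed within $e^bQ^4$ rounds of the start of phase $i$, or $\mu'$ is missed before round $e^bQ^{10}$, or $\mu_m$ is missed.
- **F7.** In phase $i$, some $\zeta\in G_{i+1}$ is present in every round from the first with position $k_\zeta$ to the first with position $k_\zeta+\Delta_i-6$.

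*Step 1: without failures, the samples stay regular until one is trapped.* We argue by induction, using Proposition 2. In phase $0$, regularity persists until $\mu_0$ is missed, and missed cells of $G_1\setminus W_0$ do not return.

In phase $i\ge1$, the set $S$ changes in only two ways.

- A cell of $S$ is missed. Since F3 and F4 do not occur, $S$ was a full window. By Lemma 4(a), the position stays fixed or increases by one.
- The trigger $X=S$ was stored in the preceding round. Its target now has zero loss and is not missed, since F2 does not occur. So $S$ becomes the full window at the same position.

By F1, F2 and Proposition 2(c), a stored trigger either is a later point or has generation $i$ with $X=S$ or $\xi(X)\in S$. The set $S$ does not change in that round.

During the phase, absent cells of $G_{i-1}$ do not return. Neither does a cell $\zeta\in G_{i+1}$ that is absent at a position $k\ge k_\zeta$. By F7, each cell is therefore absent when it becomes past. Thus regularity persists within the phase.

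At any position $k$ other than the last, $\xi_k$ is present. By F5, each such position lasts at most $e^bQ^2$ rounds. There are fewer than $Q$ positions. So within $e^bQ^4$ rounds the last position is reached and all cells of $G_{i-1}$ are gone. All $\zeta\in G_{i+1}$ with finite $k_\zeta$ are then past. In phase $0$, the same time suffices to remove $G_1\setminus W_0$.

For $i<m$, F6 ensures that $\mu_i$ is missed only after this. By F2 and F3, that sample contains $\mu_{i+1}$ and the first window of $G_{i+1}$, and contains no trigger. It is regular of phase $i+1$ and position $0$.

By F5, each phase $i<m$ lasts at most $e^bQ^9$ rounds. Hence phase $m$ reaches its last position before round $e^bQ^{10}$, and all of $G_{m+1}$ is then absent. By F5 and F6, $\mu'$ is missed after this and by round $T_0$. That sample is trapped.

*Step 2: failures are unlikely.* All estimates below are conditional on the past before the first failure. Recall that $e^{\theta b}=Q$, so $T_0$ is a fixed power of $Q$, up to rounding.

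By Lemma 2(a,b), F1 has probability at most
$$T_0\big(e^{-N}+2Qe^{-3b}+2e^{-b}Q^{41-1/(6\varepsilon)}\big)=o(1).$$

In one round, a trigger is stored with probability at most $2Qe^{-0.6b}$, and a miss occurs with probability at most $Qe^{-b}$. By Lemma 2(a,c), these bounds multiply, up to a constant factor, also for two events in the same round. Thus F2 has probability $O(T_0Q^2e^{-1.2b})=o(1)$, and F3 has probability $O(T_0\tau Q^2e^{-2b})=O(Q^{-19})$.

For F4, suppose the preceding sample has $|S|=5$ and no trigger. By Proposition 2(c) and Lemma 2(a), the trigger $S$ is stored with probability at least
$$\tfrac12e^{-0.6b-B-\theta b}=\tfrac12e^{-b}Q^{39}.$$
Triggers do not occur in adjacent rounds, so F4 requires at least $\tau/3$ such attempts to fail in succession. Its probability is at most $T_0e^{-Q^4/6}=o(1)$.

By Lemma 2(c), the three kinds of points in F5 are missed with probability at least $e^{-b}Q^{-1}$, $e^{-b}Q^{-8}$ and $e^{-b}Q^{-13}$ per round, respectively. So F5 has probability $O(T_0Qe^{-Q})=o(1)$. The same lemma bounds the probability of F6 by
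$$O(mQ^{-2}+Q^{-1}+T_0e^{-2b})=o(1).$$

For F7, fix $\zeta$. While $\zeta$ is present and the position is $k$ in the stated range, $\zeta$ and $\xi_k$ have zero loss and equal mass. By Lemma 2(d), given that one of them is missed in a round, $\zeta$ is missed with probability at least $1/2$. Failure F7 requires $\zeta$ to survive the first $\Delta_i-6$ such rounds. Its total probability is at most
$$\sum_{i\ge1}12n_{i+1}2^{6-\Delta_i}\le0.01$$
when $n_1$ is large enough.

*Step 3: trapped samples persist.* For a trapped sample, $(h,h',u)=(2h_0,0,0)$ is feasible. Its SVM therefore has $\|(h,u)\|\le2h_0$. It also has $h'=0$ and $\langle u,e_0\rangle=0$, since no sampled constraint involves these coordinates.

Thus $\mu'$ and the dummy have loss $H$, and each cell of $G_{m+1}$ has loss at least $H-4h_0=H/2$. By Lemma 2, the next sample is trapped except with probability $2Qe^{-H/2}+e^{-N}$. Since $N\gg H\gg\ln Q$, the sum over $e^{H/4}$ rounds is $o(1)$. $\blacksquare$

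## Appendix C

**Proof of Theorem 1.** Choose the largest $m$ with $9H\le1/\gamma$. We have $H\asymp b^2$, and increasing $m$ by one multiplies $b$ by at most $3/2$. Hence $H\asymp1/\gamma$ and $\ln K\asymp b\asymp\gamma^{-1/2}$. The distribution of Section 4 has margin $\gamma$ and dimension $O(n_{m+1})$.

For small $\gamma$, the event of Proposition 3 has probability at least $0.9$. On it, $L(w_0)=e^{-b}/N$.

Put $\varrho=3K/N\le\theta/4$. For $t\le e^{H/4}$, the classifier $w_t$ is correct on $z_0$ and wrong on the dummy. Therefore $e^{-b}/N\le L(w_t)\le\varrho$, which gives
$$\tfrac14\le\tfrac14\ln(1/\varrho)\le\alpha_t\le\tfrac12\ln(1/\varrho)+b.$$
So no round is repeated, and any two weights have ratio at most $5b$.

The score of a cell of $G_{m+1}$ is always at most $9H$. For $T_0\le t\le e^{H/4}$ it is at most $1-H/2\le-H/3$. Its score under $f_T$ is thus negative whenever
$$140\,bT_0\le T\le e^{H/4}.$$
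Finally, $140\,bT_0\le e^{2b}$ for large $m$, and $\rho(G_{m+1})=K/N$. $\blacksquare$

**Proof of Theorem 2.** We may assume that the stated bound is below $1$. First run the procedure without repeating rounds. Put
$$U_t=\{z:\langle w_t,z\rangle\le\tfrac12\},\qquad\varphi_0=C\,\frac{\gamma^{-2}\ln N+\ln((T+1)/\delta)}N.$$

Condition on the history before round $t$, and implement acceptance with independent uniform variables. The round examines at least $N$ candidates. For each of the first $N$, let $\omega=(z_*,1)$ if its uniform variable is at most $e^{-\ell(w_{t-1},z_*)}$, and let $\omega=(0,-1)$ otherwise. These vectors are independent and identically distributed.

Every candidate of the first kind is accepted by (2). Hence $v=(w_t,-\frac12)$ has $\langle v,\omega\rangle\ge\frac12$ on all $N$ vectors. Apply Lemma 1 in each round, and to the vectors $(z,1)$ with $z\in D_0$. With probability at least $1-\delta$,
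$$\rho(U_0)\le\varphi_0,\qquad\int_{U_t}e^{-\ell(w_{t-1},z)}\,d\rho\le\varphi_0\quad(1\le t\le T).$$
On this event, every $M\ge0$ satisfies
$$\rho\big(U_t\cap\{\langle w_{t-1},z\rangle>\tfrac12-M\}\big)\le e^{M+1/2}\varphi_0.$$

Taking $M=0$ and summing gives $\rho(U_t)\le3T\varphi_0$. Taking $M=\gamma^{-1/2}$, apply Proposition 1 to $w_0/M,\dots,w_t/M$ with $r=\gamma^{-1/2}$ and $a=1/(2M)$. This gives $\rho(U_t)\le e^{C/\sqrt\gamma}\varphi_0$.

Let $\bar w$ be any convex combination of $w_1,\dots,w_T$. All scores are at least $-1/\gamma$. So if $\langle\bar w,z\rangle\le0$, the rounds with $z\in U_t$ carry weight at least $\gamma/3$. By Markov's inequality,
$$L(\bar w)\le\frac3\gamma\max_t\rho(U_t)\le\frac3\gamma\min\{3T,e^{C/\sqrt\gamma}\}\,\varphi_0.$$
With a suitable constant in the theorem, the last expression is at most the stated bound. In particular every $L(w_t)$ is below $1/3$. So all weights are positive, no round is repeated, and $f_T$ is a positive multiple of such a $\bar w$. $\blacksquare$
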